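\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathsf H}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\full}{\mathrm{full}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[The exact price of decentralization]{The exact price of decentralization for convex stochastic systems with interaction through controls on a Gaussian network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
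We consider $N$ agents who cooperate to minimize a convex cost, and whose controls load about $\delta N$ lines through a matrix with independent Gaussian entries. In this regime distributed controls are in general not nearly optimal, and we compute exactly what they lose. We treat convex costs with Lipschitz gradients, and any deterministic schedule by which the agents pool their past noises, from full information to none. The value converges to a min--max over two paths of covariance operators. The formula involves only one line and one agent facing a Gaussian price, and it identifies the limiting law of the optimal trajectories. Every positive delay is strictly costly if the line cost is strictly convex and the terminal cost is not affine. The formula for the value extends to hard line capacities, under which private information is asymptotically worthless. Finally, for any convex interaction through controls whose rescaled gradient is uniformly Lipschitz, a broadcast that halves a gap $\Delta$ between the distributed and full-information values needs entropy at least of order $N\Delta$, while entropy of order $N$ achieves any fixed accuracy.
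\end{abstract}

\maketitle

\section{Introduction}

Flexible appliances on an electricity network are coupled through their controls. The power drawn by one appliance contributes to the flow on many lines, and each line has a congestion cost or a capacity. A planner would like every appliance to react to its own state only. This paper determines the cost of that restriction in a model where the number of lines is proportional to the number of appliances.

Agent $i\in\{1,\dots,N\}$ has the $\R^d$-valued state
\begin{equation}\label{eq:state}
X^i_t=Z^i+\int_0^t\alpha^i_s\,ds+W^i_t,\qquad t\in[0,T],
\end{equation}
where the $W^i$ are independent Brownian motions. Given the network and the initial states, the agents minimize
\begin{equation}\label{eq:cost}
J^N(\alpha)=\E\Big[\int_0^T\Big(\frac1{2N}\sum_i|\alpha^i_t|^2+f^N(\alpha_t)\Big)dt+\frac1N\sum_ig(X^i_T)\Big],
\end{equation}
with the interaction
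\begin{equation}\label{eq:f}
f^N(a)=\frac1N\sum_{e=1}^M\psi\big((Ga)^e\big),\qquad (Ga)^e=\sum_iG_{ei}a^i,\qquad \frac MN\to\delta .
\end{equation}
Here $(Ga)^e$ is the flow on line $e$. We take the $G_{ei}$ independent, centered and Gaussian, with variance $1/N$. This is an idealization of a dense matrix of distribution factors with both signs. For quadratic $\psi$, the interaction is pairwise.

\smallskip\noindent\textbf{Full-information controls} may depend on the past of all the noises. We write $V^N_\full$ for their optimal cost.

\noindent\textbf{Distributed controls} are those for which $\alpha^i$ depends on the past of $W^i$ only. We write $V^N_\dist$ for their optimal cost, and call $V^N_\dist-V^N_\full$ the price of decentralization.

\medskip
\textbf{Distributed Controls and the Mean Field Regime}\\
In mean field control, distributed controls are nearly optimal because the $N$-agent problem converges to a one-agent problem. See \cite{Lac17} for the qualitative theory, \cite{Dje22} for interaction through controls, and \cite{Mun26} for optimal rates. Aggregative problems are decomposed directly in \cite{SAB23}. Jackson and Lacker \cite{JL25} compared the two values without any symmetry: for a smooth convex cost $F$ of the states, the gap is at most a constant times $N\sum_{i\ne j}\|D_{ij}F\|_\infty^2$. Motivated by network constraints, Devey \cite{Dev25} carried this approach to convex interactions through controls of the form $f_0(\frac1N\sum_ia^i)+\frac1{N^2}\sum_{i,j}h_{ij}(a^i-a^j)$, and obtained a gap of order at most $N^{-1/2}$.

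These results give conditions under which the gap vanishes. In \cite{Dev25} the cross derivatives of $f^N$ have order $N^{-2}$. For quadratic $\psi$, those of \eqref{eq:f} have order $N^{-3/2}$, so the analogue of the Jackson--Lacker quantity has order one. They also have both signs, and average out in a graphon limit. Graphs of bounded degree form another regime in which the gap need not vanish. There, the convergence of the decentralized value is proved in \cite{JNT26}.

\medskip
\textbf{Disordered Interactions}\\
Uncontrolled diffusions with Gaussian couplings converge to a self-consistent non-Markovian dynamics \cite{BG95}. Urbani \cite{Urb21} derived, by methods of theoretical physics, an effective one-agent problem for a full-information control model with disordered interactions. For static convex problems built on a Gaussian matrix, exact asymptotics follow from Gordon's inequality \cite{Gor88,TOH15} or, for matrix-valued unknowns, from message passing \cite{LSG21}. In those static problems, the decision is taken once and everything is known. In ours, a decision is a stochastic process, subject to a measurability constraint that differs from one agent to the next.

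\medskip
\textbf{Our work and contribution}\\
We assume that $g$ and $\psi\ge0$ are convex with Lipschitz gradients, and that the initial states are i.i.d.\ and known to all. We allow agent $i$ to observe, at time $t$, its own noise up to $t$ and the other noises up to a time $r(t)\le t$. This covers the two problems above, as well as delayed sharing in the spirit of \cite{Wit71}.

Theorem \ref{thm:main} shows that, for every nondecreasing $r$, the value converges to
\[
\min_Q\ \sup_{\hat Q}\ \big\{\mathsf A_r(Q,\hat Q)+\delta\,\mathsf B(Q,\hat Q)\big\}.
\]
The term $\mathsf A_r$ is the value of a control problem for one agent. This agent pays a Gaussian price, whose forecasts have covariance $\hat Q$ and reach it according to $r$. It has a budget $Q$ for revising its own schedule. The term $\mathsf B$ is a dual problem for one line. The formula gives the limit of the price of decentralization, and Theorem \ref{thm:gap} shows that this limit is positive when $\psi$ is strictly convex and $g$ is not affine.

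Theorem \ref{thm:hard} treats hard line capacities. Theorem \ref{thm:bits} is non-asymptotic and holds for deterministic networks as well. It shows that, when the gap has order one, a broadcast of entropy $o(N)$ recovers only a vanishing part of it. In particular, a bounded number of quantized aggregate prices is then of no help. We prove no rate in Theorems \ref{thm:main} and \ref{thm:hard}, and we do not treat non-Gaussian entries in them.

The proof replaces $G$ by a bounded operator between two filtered probability spaces, and solves the control problem for this operator. Its optimizer is then transferred to $N$ agents by finitely many multiplications by $G$ and $G^\top$. The transfer (Lemma \ref{lem:SE}) is a form of the known state evolution theorem, and we prove it by Bolthausen's conditioning method \cite{Bol14,BM11}. The splitting of $G$ into a Gaussian part and a correction follows \cite{Yan20}. That convex teams are governed by conditional gradients goes back to Radner \cite{Rad62}. The main new step, Lemma \ref{lem:cond}, shows that the transfer respects conditioning on each agent's own information.

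\medskip
\textbf{Outline of the paper.} Section 2 states the assumptions and the results. Section 3 constructs the limit network and relates it to the finite one. Section 4 contains the proofs of the four theorems.

\section{Hypotheses and Main Theorems}

We set $\HH=L^2([0,T];\R^d)$. For $n\in\{N,M\}$, we use on $(\R^d)^n$ the normalized product $\la u,v\ra_n=\frac1n\sum_ku^k\cdot v^k$ and its norm $\|\cdot\|_n$. The usual Euclidean norm is $|\cdot|$, and $\|G\|$ is the corresponding operator norm. Functions on $\R^d$ act on such vectors coordinatewise. We write $\bZ=(Z^i)_i$ and $\bW=(W^i)_i$, and $W_{\le s}$ for the path of $W$ on $[0,s]$. All $\sigma$-fields are completed.

\begin{assumption}\label{hyp}
\begin{enumerate}
\item The functions $g:\R^d\to\R$ and $\psi:\R^d\to\R_+$ are convex and differentiable, with $L$-Lipschitz gradients.
\item The $M\times N$ matrix $G$ has independent $\mathcal N(0,1/N)$ entries, and $M/N\to\delta\in(0,\infty)$.
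\item The $Z^i$ are i.i.d., with a law $\mu$ of finite second moment, and $G$, $\bZ$, $\bW$ are independent.
\end{enumerate}
\end{assumption}

\begin{defn}
A \emph{sharing rule} is a nondecreasing map $r:[0,T]\to[0,T]$ with $r(t)\le t$. Set
\[
\G^i_t=\sigma\big(G,\bZ,\bW_{\le r(t)},W^i_{\le t}\big).
\]
Let $\mathcal A^N_r$ be the space of square-integrable processes such that, for every $i$ and a.e.\ $t$, $\alpha^i_t$ is $\G^i_t$-measurable. We define $V^N_r=\min_{\mathcal A^N_r}J^N$. The problem is solved for each value of $(G,\bZ)$, the expectation in \eqref{eq:cost} being conditional on this pair.
\end{defn}

The rules $r(t)=t$ and $r\equiv0$ give $V^N_\full$ and $V^N_\dist$, and $r(t)=(t-\tau)_+$ is sharing with delay $\tau$. By Lemma \ref{lem:feedback}, the first two values coincide with those defined through Markovian feedbacks in \cite{JL25,Dev25}.

\begin{defn}[Covariance paths]
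Let $\mathcal Q$ be the set of nondecreasing maps from $[0,T]$ to the nonnegative trace-class operators on $\HH$. We write $Q\preceq Q'$ if $Q'-Q\in\mathcal Q$. The \emph{path} of a square-integrable $\HH$-valued variable $u$, in a filtration $(\F_s)$, is
\[
Q^u(s)=\E\big[\E[u|\F_s]\otimes\E[u|\F_s]\big].
\]
A \emph{Gaussian forecast} with path $Q\in\mathcal Q$ is a centered $\HH$-valued Gaussian process $(h(s))_{s\le T}$ such that $\E[h(s)\otimes h(s')]=Q(s\wedge s')$.
\end{defn}

One should read $h(s)$ as the forecast, made at time $s$, of the whole curve $h(T)\in\HH$.

\begin{defn}[One agent and one line]
Fix $Q,\hat Q\in\mathcal Q$. Let $Z\sim\mu$, a Brownian motion $W$ and a Gaussian forecast $h$ with path $\hat Q$ be independent. With $X_t=Z+\int_0^t\alpha_sds+W_t$, define
\[
\mathsf A_r(Q,\hat Q)=\min_\alpha\ \E\Big[\tfrac12\|\alpha\|_\HH^2+g(X_T)+\sqrt\delta\,\la h(T),\alpha\ra_\HH\Big].
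\]
The minimum is over the square-integrable processes such that $\alpha_t$ is $\sigma(Z,W_{\le t},h_{\le r(t)})$-measurable for a.e.\ $t$, and such that $Q^\alpha\preceq Q$ in the filtration of $(Z,W,h)$.

Let $z$ be a Gaussian forecast with path $Q$, and let $\psi^*$ be the Legendre transform of $\psi$. Define
\[
\mathsf B(Q,\hat Q)=\max_\lambda\ \E\Big[\la z(T),\lambda\ra_\HH-\int_0^T\psi^*(\lambda_t)\,dt\Big].
\]
The maximum is over the square-integrable $\sigma(z)$-measurable $\HH$-valued variables such that $Q^\lambda\preceq\hat Q$ in the filtration of $z$. Finally, set $\mathsf S_r=\mathsf A_r+\delta\,\mathsf B$.
\end{defn}

Both feasible sets are closed, convex and bounded in $L^2$, and they contain $0$. Hence both values are finite and attained. Under Assumption \ref{hyp} both optimizers are unique, since $\psi^*$ is $1/L$-strongly convex.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{hyp} holds, and let $r$ be a sharing rule. Then, in $L^1$,
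\[
\lim_{N\to\infty}V^N_r=V_r:=\min_{Q\in\mathcal Q}\sup_{\hat Q\in\mathcal Q}\mathsf S_r(Q,\hat Q)=\max_{\hat Q\in\mathcal Q}\inf_{Q\in\mathcal Q}\mathsf S_r(Q,\hat Q).
\]
The function $\mathsf S_r$ has a saddle point $(Q_r,\hat Q_r)$ such that $Q_r\preceq Q$ and $\hat Q_r\preceq\hat Q$ for every saddle point $(Q,\hat Q)$. Let $(X^*,\alpha^*)$ be the optimal pair of $\mathsf A_r(Q_r,\hat Q_r)$, and let $(X^{N,i},\alpha^{N,i})_i$ be the optimal pairs of $V^N_r$. Then
\[
\E\,\mathcal W_2^2\Big(\frac1N\sum_i\delta_{(X^{N,i},\alpha^{N,i})},\ \operatorname{Law}(X^*,\alpha^*)\Big)\longrightarrow0,
\]
where $\mathcal W_2$ is the Wasserstein distance on $C([0,T];\R^d)\times\HH$.
\end{thm}

\begin{thm}\label{thm:gap}
Suppose that Assumption \ref{hyp} holds.
\begin{enumerate}
\item If $\psi$ is strictly convex, $g$ is not affine and $\sup_{t<T}r(t)<T$, then $V_r>V_\full$. This applies to distributed controls and to every positive delay.
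\item Let $\Sigma=\operatorname{Tr}\big(\hat Q_\dist(T)-\hat Q_\dist(0)\big)$ and $\Lambda_\infty=1+LT+L(1+\sqrt\delta)^2$. Then
\[
\frac{\delta\,\Sigma}{2\Lambda_\infty}\le V_\dist-V_\full\le\frac{\delta\,\Sigma}2 .
\]
\end{enumerate}
\end{thm}

The proof shows that $\Sigma$ is the time-integrated variance of the marginal cost of a line under the optimal distributed control, in the limit network.

\begin{rmk}
Take $d=1$, $Z^i=0$, $g(x)=x^2/2$ and $\psi(y)=\kappa y^2/2$. One agent with running cost $ca^2/2$ has value $v(c)=\frac c2\log(1+T/c)$. The full-information problem decouples in an eigenbasis of $G^\top G$. The optimal distributed controls are centered by symmetry, so they see only the diagonal of $G^\top G$. Hence
\[
V_\dist-V_\full=v(1+\kappa\delta)-\int v(1+\kappa s)\,\mathrm{MP}_\delta(ds),
\]
where $\mathrm{MP}_\delta$ is the Marchenko--Pastur limit of the spectrum of $G^\top G$. This spectral computation is not available for other costs.
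\end{rmk}

\begin{thm}\label{thm:hard}
In Assumption \ref{hyp}, replace $\psi$ by the convex indicator of the closed centered ball of radius $c>0$. In other words, impose $|(G\alpha_t)^e|\le c$ for every $e$, for a.e.\ $t$ and almost surely. Then, for every sharing rule, $V^N_r$ converges in $L^1$ to $\min_Q\sup_{\hat Q}\mathsf S_r(Q,\hat Q)$, computed with $\psi^*(y)=c|y|$.

The limit is unchanged if $\alpha_t$ is required to be a function of $(G,\bZ,\bW_{\le r(t)})$. In particular, distributed controls are asymptotically no better than schedules fixed at time $0$.
\end{thm}

For the last theorem, the initial states and $f^N$ are deterministic, and $f^N$ need not be of the form \eqref{eq:f}. Let $S$ be a random variable with countably many values and Shannon entropy $\Ent(S)$. It may depend on $\bW$ in any way, including on its future. Let $V^N_S$ be the minimum of $J^N$ over the controls such that $\alpha^i_t$ is $\sigma(W^i_{\le t},S)$-measurable.

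\begin{thm}\label{thm:bits}
Let $g$ be as in Assumption \ref{hyp}. Let $f^N$ be convex and differentiable, with $N\nabla f^N$ being $L_f$-Lipschitz. Set $\Delta=V^N_\dist-V^N_\full$. There is a constant $C=C(d,T,L,L_f)$ with the following properties.
\begin{enumerate}
\item For every $S$ and every $\theta\in(0,1]$,
\[
V^N_\dist-V^N_S\le\theta\Delta+\frac{C\,\Ent(S)}{\theta N}.
\]
In particular, $V^N_S\le V^N_\dist-\Delta/2$ forces $\Ent(S)\ge N\Delta/(16C)$.
\item For every $n\ge1$, there are functions $S_k$ of $\bW_{\le kT/n}$, $0\le k<n$, with
\[
\Ent(S_0,\dots,S_{n-1})\le CNn\log(n+1),
\]
and a control which is a function of $S_k$ on $[kT/n,(k+1)T/n)$ and costs at most $V^N_\full+C/n$.
\end{enumerate}
\end{thm}

\begin{rmk}
Under Assumption \ref{hyp}, Theorem \ref{thm:bits} applies conditionally on $(G,\bZ)$, with $L_f=L\|G\|^2$. So any broadcast of entropy $o(N)$ leaves the value converging to $V_\dist$ in probability.
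\end{rmk}

\section{Preliminary Results}

We begin with three standard facts.

\begin{lem}\label{lem:convex}
Let $F$ be a $1$-strongly convex function on a Hilbert space, with $\Lambda$-Lipschitz gradient $D$. Let $P$ be the orthogonal projection on a closed subspace, and let $\alpha$ minimize $F$ on this subspace. Then $PD(\alpha)=0$ and, for $\beta$ in the subspace,
\[
\max\Big\{\frac{\|\beta-\alpha\|^2}2,\frac{\|PD(\beta)\|^2}{2\Lambda}\Big\}\le F(\beta)-F(\alpha)\le\min\Big\{\frac{\Lambda\|\beta-\alpha\|^2}2,\frac{\|PD(\beta)\|^2}2\Big\}.
\]
\end{lem}

\begin{proof}
Write the quadratic lower and upper bounds for $F$ at $\alpha$ and at $\beta$. Minimize those at $\beta$ over the subspace.
\end{proof}

For fixed $(G,\bZ)$, the lemma applies to $J^N$ with the product $\E\int_0^T\la\cdot,\cdot\ra_Ndt$ and with $\Lambda=1+LT+L_f$. The gradient is
\begin{equation}\label{eq:grad}
D^N(\alpha)_t=\alpha_t+\nabla g(X_T)+N\nabla f^N(\alpha_t),
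\end{equation}
and $N\nabla f^N(a)=G^\top\nabla\psi(Ga)$ in the case \eqref{eq:f}. The projection $P^N$ on $\mathcal A^N_r$ is given by $(P^Nu)^i_t=\E[u^i_t|\G^i_t]$.

\begin{lem}\label{lem:feedback}
In the setting of Theorem \ref{thm:bits}, the optimal distributed control has the form $\alpha^i_t=b^i(t,X^i_t)$, and the optimal full-information control has the form $\alpha_t=b(t,X_t)$. These feedbacks are $L$-Lipschitz in space.
\end{lem}

\begin{proof}
Freeze the optimal distributed controls of the agents $j\ne i$. By independence, $\alpha^i$ solves a one-agent problem with terminal cost $g$ and deterministic running cost $\ell(t,a)=\frac12|a|^2+N\E f^N(a,\alpha^{-i}_t)$. Thus $\nabla\ell(t,\alpha^i_t)=-Y_t$, where $Y_t=\E[\nabla g(X^i_T)|W^i_{\le t}]$.

Let $v(t,x)$ be the value function of this problem. It is an infimum, over open-loop controls, of a cost which is jointly convex in $x$ and the control, and $L$-semiconcave in $x$. Hence $v(t,\cdot)$ is convex with $L$-Lipschitz gradient. By dynamic programming, the conditional cost of using $\alpha^i$ on $[t,T]$ from a point $x$ touches $v(t,\cdot)$ from above at $x=X^i_t$. Differentiating gives $Y_t=\nabla v(t,X^i_t)$. Finally, the inverse of $\nabla\ell(t,\cdot)$ is $1$-Lipschitz. The full-information case is the same argument in $\R^{Nd}$.
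\end{proof}

\begin{lem}\label{lem:commute}
Let $\mathcal Y\subset\mathcal H$ and $\mathcal Y'$ be $\sigma$-fields, with $\mathcal Y'$ independent of $\mathcal H$. The conditional expectations given $\mathcal H$ and given $\mathcal Y\vee\mathcal Y'$ commute, and their product is the conditional expectation given $\mathcal Y$.
\end{lem}

\begin{proof}
For bounded $y$ and $y'$, measurable for $\mathcal Y$ and $\mathcal Y'$ respectively, $\E[yy'|\mathcal H]=y\,\E y'$. By density, this identifies the product in one order. Take adjoints for the other.
\end{proof}

\subsection{The limit network}

Let $\Omega_a$ be a standard probability space carrying a variable $\omega=(Z,W,\tilde W,U)$ and an independent sequence of i.i.d.\ standard Gaussian variables. The components of $\omega$ are independent: $Z\sim\mu$, $W$ and $\tilde W$ are Brownian motions, and $U$ is uniform on $[0,1]$. The variables $\tilde W$ and $U$ serve only in Lemma \ref{lem:cond}. In the finite system, we likewise give agent $i$ a copy $\omega^i=(Z^i,W^i,\tilde W^i,U^i)$, these copies being independent of each other and of $G$.

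Let $\Omega_\ell$ be a second standard space, carrying another i.i.d.\ standard Gaussian sequence. Map an orthonormal basis of each $L^2$ space to the Gaussian sequence of the other. This defines linear isometries
\[
I:L^2(\Omega_a)\to L^2(\Omega_\ell),\qquad K:L^2(\Omega_\ell)\to L^2(\Omega_a).
\]
Their ranges consist of centered, jointly Gaussian variables, and the range of $K$ is independent of $\omega$. The limits of $G$ and $G^\top$ will be
\[
\Gamma=I+\delta^{-1/2}K^*,\qquad \Gamma^\top:=\delta\,\Gamma^*=\delta^{1/2}K+\delta I^* .
\]
All these operators act componentwise on variables with values in $\R^d$ or $\HH$.

Let $\mathcal V$ be a closed subspace of $L^2(\Omega_\ell)$. If $\nu\perp\mathcal V$, then $K\nu$ is centered and independent of $\sigma(\omega,K\mathcal V)$. The analogous statement holds for $I$ and a closed subspace $\mathcal U$ of $L^2(\Omega_a)$. Therefore
\begin{equation}\label{eq:span}
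\begin{aligned}
a\text{ is }\sigma(\omega,K\mathcal V)\text{-measurable}&\ \Longrightarrow\ K^*a\in\mathcal V,\\
\lambda\text{ is }\sigma(I\mathcal U)\text{-measurable}&\ \Longrightarrow\ I^*\lambda\in\mathcal U .
\end{aligned}
\end{equation}

\begin{defn}[Terms]
An \emph{input} is a square-integrable random vector $x=x(\omega)$. \emph{Agent terms} and \emph{line terms} are the formal expressions built inductively by
\[
a=\varphi(x,K\lambda_1,\dots,K\lambda_q),\qquad \lambda=\phi(Ia_1,\dots,Ia_p).
\]
Here $p,q\ge0$, the functions $\varphi,\phi$ are real and Lipschitz, the $\lambda_j$ are line terms and the $a_j$ are agent terms. A term has a \emph{value} in $L^2(\Omega_a)$ or $L^2(\Omega_\ell)$, which we denote by the same letter.

By \eqref{eq:span}, $K^*a=\sum_jb_j\lambda_j$ and $I^*\lambda=\sum_jc_ja_j$. We choose the coefficient vectors of least Euclidean norm. The \emph{realizations} $a^N\in\R^N$ and $\lambda^N\in\R^M$ are defined inductively by
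\begin{align*}
a^{N,i}&=\varphi\big(x(\omega^i),(K^N\lambda_1)^i,\dots\big),& I^Na&=Ga^N-\delta^{-1/2}\textstyle\sum_jb_j\lambda_j^N,\\
\lambda^{N,e}&=\phi\big((I^Na_1)^e,\dots\big),& K^N\lambda&=\delta^{-1/2}G^\top\lambda^N-\delta^{1/2}\textstyle\sum_jc_ja_j^N .
\end{align*}
A term is an \emph{$s$-term} if its inputs, at all levels, are functions of $(Z,W_{\le s})$.
\end{defn}

We record three consequences of the definition.
\begin{enumerate}
\item[(T1)] A Lipschitz function of finitely many terms of one kind is a term. Moreover, $Ga^N$ and $G^\top\lambda^N$ are realizations of terms with values $\Gamma a$ and $\Gamma^\top\lambda$. These operations preserve $s$-terms.
\item[(T2)] The joint law of the values of finitely many terms of one kind depends only on their Lipschitz functions and on the joint law of their inputs. Indeed, the Gaussian covariances are determined inductively. The same is then true of the coefficients $b_j$ and $c_j$.
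\item[(T3)] The realization of an $s$-term is a function of $(G,\bZ,\bW_{\le s})$.
\end{enumerate}

Let $\F^a_s$ and $\F^\ell_s$ be generated by the values of the agent and line $s$-terms. We write $\Pi_s$ for the conditional expectation given either of them. By (T1), these values are dense in $L^2(\F^a_s)$ and $L^2(\F^\ell_s)$. Hence
\[
\F^a_s=\sigma\big(Z,W_{\le s},KL^2(\F^\ell_s)\big),\qquad \F^\ell_s=\sigma\big(IL^2(\F^a_s)\big).
\]
It follows that, for all $\lambda$ and $a$,
\begin{equation}\label{eq:indep}
\begin{aligned}
&K(1-\Pi_s)\lambda\text{ is independent of }\F^a_s\vee\sigma(\omega),\\
&I(1-\Pi_s)a\text{ is independent of }\F^\ell_s .
\end{aligned}
\end{equation}
Consequently $\Pi_s$ commutes with $I$ and $K$, hence with their adjoints, and with $\Gamma$ and $\Gamma^\top$.

\subsection{From the limit network to the finite one}

\begin{lem}\label{lem:SE}
Let $a=(a_1,\dots,a_p)$ be agent terms and $\lambda=(\lambda_1,\dots,\lambda_q)$ be line terms. On an enlarged space, there are variables $\hat a^i$ and $\hat\lambda^e$ such that the $(\omega^i,\hat a^i)$ are i.i.d.\ copies of $(\omega,a)$, the $\hat\lambda^e$ are i.i.d.\ copies of $\lambda$, and
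\[
\E\|a^N-\hat a\|_N^2+\E\|\lambda^N-\hat\lambda\|_M^2\longrightarrow0 .
\]
\end{lem}

\begin{proof}
The realizations are computed from one input $x$ in finitely many steps. Each step applies a Lipschitz function coordinatewise, or multiplies by $G$ or $G^\top$. The same steps with $\Gamma$ and $\Gamma^\top$ produce the values.

Along these steps, we build orthonormal families $(\xi_j)_{j\le m}$ in $L^2(\Omega_a)$ and $(\nu_j)_{j\le n}$ in $L^2(\Omega_\ell)$. We also build orthonormal random vectors $(u_j)_{j\le m}$ in $\R^N$ and $(v_j)_{j\le n}$ in $\R^M$, and independent standard Gaussian vectors $(\zeta_j)_{j\le m}$ in $\R^M$ and $(\eta_j)_{j\le n}$ in $\R^N$, independent of the $\omega^i$. Initially $m=n=0$.

Say that $w^N\in\R^N$ \emph{tracks} $w$ if $w=\varphi(x,K\nu_1,\dots,K\nu_n)$ with $\varphi$ Lipschitz, and $\|w^N-\hat w\|_N\to0$ in probability, where $\hat w^i=\varphi(x(\omega^i),\eta^i_1,\dots,\eta^i_n)$. For lines, use instead Lipschitz functions of $(I\xi_j)_j$ and of $(\zeta_j^e)_j$. By the law of large numbers, inner products of tracking vectors converge to those of the tracked variables.

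Let $P_u$ and $P_v$ project on the spans of the $u_j$ and of the $v_j$. We maintain two properties.
\begin{enumerate}
\item[(a)] Every vector computed so far tracks its value. The vectors $u_j$, $Gu_j$, $v_j$, $G^\top v_j$ track $\xi_j$, $\Gamma\xi_j$, $\nu_j$, $\Gamma^\top\nu_j$.
\item[(b)] Let $\mathcal H$ be generated by the $\omega^i$ and all the $u_j,Gu_j,v_j,G^\top v_j,\zeta_j,\eta_j$. Given $\mathcal H$, the matrix $(1-P_v)G(1-P_u)$ has the law of $(1-P_v)\tilde G(1-P_u)$, with $\tilde G$ an independent copy of $G$.
\end{enumerate}

A Lipschitz step preserves both. Consider a multiplication $Gw^N$, where $w^N$ tracks $w$. If $w$ lies in the span of the $\xi_j$, then $Gw^N$ tracks $\Gamma w$, because $\|G\|$ is bounded in probability.

Otherwise, apply the Gram--Schmidt step to $w$ and to $\hat w$. This gives $\xi_{m+1}$, and an $\mathcal H$-measurable vector $u_{m+1}$ that tracks it. On the event of vanishing probability where the step degenerates, choose any unit vector orthogonal to the $u_j$. By (b), $(1-P_v)Gu_{m+1}$ is conditionally centered Gaussian with covariance $1-P_v$. Add to it a conditionally independent centered Gaussian vector with covariance $P_v$. The result $\zeta_{m+1}$ is standard Gaussian and independent of $\mathcal H$, and (b) persists. We have
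\[
Gu_{m+1}=\zeta_{m+1}-P_v\zeta_{m+1}+\frac NM\sum_{j\le n}\la G^\top v_j,u_{m+1}\ra_N\,v_j,
\]
with $\E\|P_v\zeta_{m+1}\|_M^2=n/M$. The coefficient of $v_j$ converges to
\[
\delta^{-1}\la\Gamma^\top\nu_j,\xi_{m+1}\ra=\delta^{-1/2}\la\nu_j,K^*\xi_{m+1}\ra+\la I^*\nu_j,\xi_{m+1}\ra .
\]
By \eqref{eq:span}, $I^*\nu_j$ lies in the span of $\xi_1,\dots,\xi_m$, so the last product vanishes. Also by \eqref{eq:span}, $K^*\xi_{m+1}$ lies in the span of the $\nu_j$. Thus $Gu_{m+1}$ tracks $I\xi_{m+1}+\delta^{-1/2}K^*\xi_{m+1}=\Gamma\xi_{m+1}$, and we are back in the previous case.

A multiplication by $G^\top$ is symmetric. Its fresh part is $\sqrt{M/N}\,\eta_{n+1}$, and the coefficient of $u_j$ is $\frac MN\la Gu_j,v_{n+1}\ra_M$, which converges to $\delta\la\xi_j,I^*\nu_{n+1}\ra$.

This proves the convergence in probability. The norm of each realization is at most $C(1+\|G\|)^k(1+\|(x(\omega^i))_i\|_N)$ for some $C$ and $k$. The square of this bound is uniformly integrable, since $\|G\|$ is independent of the inputs and has moments bounded uniformly in $N$. The lemma follows.
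\end{proof}

We now compare conditional expectations. The usual device is to run two copies of the system that share the conditioning information. Here this information depends on the agent, so we let a sparse random set of agents keep their noise for longer than the others.

\begin{lem}\label{lem:cond}
Let $u$ be an agent $T$-term, and let $0\le\rho\le t\le T$. Set $\G^i=\sigma(G,\bZ,\bW_{\le\rho},W^i_{\le t})$ and $\G=\F^a_\rho\vee\sigma(W_{\le t})$. Then
\[
\limsup_{N\to\infty}\frac1N\sum_i\E\big|\E[u^{N,i}|\G^i]\big|^2\le\E\big|\E[u|\G]\big|^2 .
\]
\end{lem}

\begin{proof}
Let $W'$ follow $W$ up to time $\rho$, and the increments of $\tilde W$ afterwards. Define $W''$ in the same way, with $t$ in place of $\rho$. For $\varepsilon\in(0,1)$, set $\chi=\mathbf 1_{\{U\le\varepsilon\}}$ and $W^\varepsilon=\chi W''+(1-\chi)W'$. All three are Brownian motions independent of $Z$. For an input or a $T$-term, a prime, a double prime or a superscript $\varepsilon$ indicates the corresponding substitution for $W$ in all inputs.

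\emph{Step 1.} We claim that, for $T$-terms $v,w$ of the same kind,
\begin{equation}\label{eq:replica}
\la v,w'\ra=\la\Pi_\rho v,\Pi_\rho w\ra .
\end{equation}
We argue by induction on the depth. Write two agent terms as functions of a common pair $(x,K\lambda)$, with $\lambda=(\lambda_1,\dots,\lambda_q)$. The vector $(K\lambda,K\lambda')$ is centered Gaussian and independent of $\omega$. By (T2), the covariance of each half is the Gram matrix of $\lambda$. By induction, their cross covariance is the Gram matrix of $\Pi_\rho\lambda$.

Hence $(x,K\lambda)$ and $(x',K\lambda')$ have the joint law of two conditionally independent copies of $(x,K\lambda)$, given $(Z,W_{\le\rho},K\Pi_\rho\lambda)$. By \eqref{eq:indep}, conditioning a function of $(x,K\lambda)$ on this triple is the same as conditioning it on $\F^a_\rho$. This gives \eqref{eq:replica}. The argument for line terms is the same, without inputs.

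Write $u=\varphi(x,K\lambda)$. The same reasoning, with the triple $(Z,W_{\le t},K\Pi_\rho\lambda)$, gives
\begin{equation}\label{eq:replica2}
\E\big[\varphi(x,K\lambda)\,\varphi(x'',K\lambda')\big]=\E\big|\E[u|\G]\big|^2 .
\end{equation}

\emph{Step 2.} In the finite system, let
\[
\mathcal B=\sigma\big(G,\bZ,(U^j)_j,\bW_{\le\rho},(\chi^jW^j_{\le t})_j\big).
\]
Given $\mathcal B$, the vectors $\bW$ and $\bW^\varepsilon$ are i.i.d. By (T2), $(u^\varepsilon)^N$ is the same function of $(G,\bZ,\bW^\varepsilon)$ as $u^N$ is of $(G,\bZ,\bW)$. Therefore
\[
\E\big[\chi^iu^{N,i}(u^\varepsilon)^{N,i}\big]=\E\big[\chi^i\,|\E[u^{N,i}|\mathcal B]|^2\big].
\]
Let $y=\E[u^{N,i}|\G^i]$. The variable $\chi^iy$ is $\mathcal B$-measurable, and $\chi^i$ is independent of $(G,\bZ,\bW)$. So $\varepsilon\E y^2=\E[\chi^iy\,\E[u^{N,i}|\mathcal B]]$. By the Cauchy--Schwarz inequality, $\varepsilon\E y^2$ is at most the quantity displayed above.

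Average over $i$ and apply Lemma \ref{lem:SE}. The upper limit in the statement is at most
\[
\varepsilon^{-1}\E[\chi\,u\,u^\varepsilon]=\E\big[\varphi(x,K\lambda)\,\varphi(x'',K\lambda^\varepsilon)\big],
\]
where we used that $U$ is independent of $(Z,W,\tilde W)$ and of the range of $K$. As $\varepsilon\to0$, each input $x^\varepsilon$ converges to $x'$ in $L^2$. Since $I$ and $K$ are isometries and the functions are Lipschitz, induction gives $\lambda^\varepsilon\to\lambda'$ in $L^2$. We conclude by \eqref{eq:replica2}.
\end{proof}

\section{Proof of the main Theorems}

\subsection{Convergence to the problem on the limit network}\label{sec:conv}

Set $\G_t=\F^a_{r(t)}\vee\sigma(W_{\le t})$. Let $\mathcal A_r$ be the closed subspace of those $\alpha\in L^2(\Omega_a;\HH)$ for which $\alpha_t$ is $\G_t$-measurable for a.e.\ $t$. Let $P$ be the projection on it. Define
\[
\Phi(\alpha)=\E\big[\tfrac12\|\alpha\|_\HH^2+g(X_T)\big],\qquad J(\alpha)=\Phi(\alpha)+\delta\,\E\int_0^T\psi(\Gamma\alpha_t)\,dt .
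\]
The function $J$ is $1$-strongly convex, with gradient
\[
D(\alpha)_t=\alpha_t+\nabla g(X_T)+\Gamma^\top\nabla\psi(\Gamma\alpha_t).
\]
This gradient is $\Lambda_\infty$-Lipschitz, since $\delta\|\Gamma\|^2\le(1+\sqrt\delta)^2$. Let $\alpha^*$ be the minimizer of $J$ on $\mathcal A_r$, and set $V=J(\alpha^*)$. We show here that $V^N_r\to V$. In the next subsection we identify $V$ and $\alpha^*$ with the objects of Theorem \ref{thm:main}.

Call a control $\beta$ \emph{simple} if it is constant on the intervals $(t_k,t_{k+1}]$ of a finite grid, and if on such an interval its components are terms $\varphi(x,K\lambda_1,\dots,K\lambda_q)$, where $x$ is a function of $(Z,W_{\le t_k})$ and the $\lambda_j$ are $r(t_k)$-terms. These terms are dense in $L^2(\G_{t_k})$. Moreover, any $\alpha\in\mathcal A_r$ is approximated by replacing it, on each interval of a fine uniform grid, with its average over the previous interval. So simple controls are dense in $\mathcal A_r$.

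Fix a simple $\beta$. By (T3), its realization $\beta^N$ belongs to $\mathcal A^N_r$. By (T1), the terminal states, the flows $G\beta^N_t$ and the gradients $D^N(\beta^N)_t$ are realizations of finitely many $T$-terms. Their values are $X_T$, $\Gamma\beta_t$ and $D(\beta)_t$. Lemma \ref{lem:SE} gives $J^N(\beta^N)\to J(\beta)$ in $L^1$. Lemma \ref{lem:cond} with $\rho=r(t)$, and Fatou's lemma in $t$, give
\[
\limsup_N\ \E\int_0^T\big\|(P^ND^N(\beta^N))_t\big\|_N^2\,dt\le\|PD(\beta)\|^2 .
\]
Now apply Lemma \ref{lem:convex} for each $(G,\bZ)$ and take expectations:
\begin{align*}
\limsup_N\ \E\,|V^N_r-J(\beta)|&\le\tfrac12\|PD(\beta)\|^2,\\
\limsup_N\ \E\int_0^T\|\alpha^N_t-\beta^N_t\|_N^2\,dt&\le\|PD(\beta)\|^2 .
\end{align*}
As $\beta\to\alpha^*$, we have $J(\beta)\to V$ and $PD(\beta)\to0$. Hence $V^N_r\to V$ in $L^1$.

By Lemma \ref{lem:SE} and the law of large numbers in $\mathcal W_2$, the empirical measure of the $(Z^i,W^i,\beta^{N,i})$ converges in mean square to the law of $(Z,W,\beta)$. The second estimate and the triangle inequality then give the same convergence for $\alpha^N$ and $\alpha^*$. The state is a Lipschitz function of $(Z,W,\alpha)$, so the empirical measure in Theorem \ref{thm:main} converges to $\operatorname{Law}(X^*,\alpha^*)$.

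\subsection{The min--max formula}

For $\alpha\in\mathcal A_r$ and $\lambda\in L^2(\F^\ell_T;\HH)$, set
\[
A(\alpha,\lambda)=\Phi(\alpha)+\sqrt\delta\,\la K\lambda,\alpha\ra,\qquad B(\alpha,\lambda)=\la I\alpha,\lambda\ra-\E\int_0^T\psi^*(\lambda_t)\,dt .
\]
Then
\[
\mathcal L(\alpha,\lambda):=A(\alpha,\lambda)+\delta B(\alpha,\lambda)=\Phi(\alpha)+\delta\Big(\la\Gamma\alpha,\lambda\ra-\E\int_0^T\psi^*(\lambda_t)\,dt\Big).
\]
Let $\lambda^*=\nabla\psi(\Gamma\alpha^*)$. By Fenchel's identity, the relation $PD(\alpha^*)=0$ and strong convexity,
\begin{equation}\label{eq:saddle}
\mathcal L(\alpha^*,\lambda)+\frac\delta{2L}\|\lambda-\lambda^*\|^2\le V\le\mathcal L(\alpha,\lambda^*)-\frac12\|\alpha-\alpha^*\|^2 .
\end{equation}

We compute the paths $Q^\alpha$ and $Q^\lambda$ in the filtrations $(\F^a_s)$ and $(\F^\ell_s)$. The processes
\[
h^\lambda(s)=K\Pi_s\lambda,\qquad z^\alpha(s)=I\Pi_s\alpha
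\]
are Gaussian forecasts with paths $Q^\lambda$ and $Q^\alpha$. They are adapted. By \eqref{eq:indep}, the increments of $(W,h^\lambda)$ after $s$ are independent of $\F^a_s$, and those of $z^\alpha$ are independent of $\F^\ell_s$.

We may therefore pose the problem $\mathsf A_r(Q,Q^\lambda)$ on $\Omega_a$, with $h=h^\lambda$. Its feasible controls belong to $\mathcal A_r$, and its objective is $A(\cdot,\lambda)$. By Lemma \ref{lem:commute}, the path of such a control is the same in the filtration of $(Z,W,h)$ and in $(\F^a_s)$. In the same way, we may pose $\mathsf B(Q^\alpha,\hat Q)$ on $\Omega_\ell$, with objective $B(\alpha,\cdot)$.

\begin{lem}\label{lem:compare}
If $Q^\lambda\preceq\hat Q$, then $A(\alpha,\lambda)\ge\mathsf A_r(Q^\alpha,\hat Q)$. If $Q^\alpha\preceq Q$, then $B(\alpha,\lambda)\le\mathsf B(Q,Q^\lambda)$. This holds for any nonnegative, proper, lower semicontinuous convex $\psi$.
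\end{lem}

\begin{proof}
Enlarge $\Omega_a$ by an independent Gaussian forecast $h'$ with path $\hat Q-Q^\lambda$. Then $h=h^\lambda+h'$ has path $\hat Q$. Let $\bar\alpha=\E[\alpha|Z,W,h]$. We have $\la h(T),\bar\alpha\ra=\la K\lambda,\alpha\ra$, and $\Phi(\bar\alpha)\le\Phi(\alpha)$ by Jensen's inequality. It remains to check that $\bar\alpha$ is feasible.

The increments of $W$ after $t$ and of $h$ after $r(t)$ are independent of $\G_t\vee\sigma(h'_{\le r(t)})$. By Lemma \ref{lem:commute}, $\bar\alpha_t$ is $\sigma(Z,W_{\le t},h_{\le r(t)})$-measurable. The same lemma, applied to $\F^a_s\vee\sigma(h'_{\le s})$, gives
\[
\E[\bar\alpha|Z,W_{\le s},h_{\le s}]=\E[\Pi_s\alpha|Z,W,h].
\]
So the initial value and the increments of the martingale on the left are conditional expectations of those of $(\Pi_s\alpha)_s$. Conditioning decreases second-moment operators. Hence $Q^{\bar\alpha}\preceq Q^\alpha$.

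For the second claim, add to $z^\alpha$ an independent forecast with path $Q-Q^\alpha$, and call the sum $z$. In the same way, $\E[\lambda|z]$ is feasible for $\mathsf B(Q,Q^\lambda)$, and its objective is at least $B(\alpha,\lambda)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Set $Q_r=Q^{\alpha^*}$ and $\hat Q_r=Q^{\lambda^*}$. Given $Q$, let $\alpha$ be the optimizer of $\mathsf A_r(Q,\hat Q_r)$, posed on $\Omega_a$. Given $\hat Q$, let $\lambda$ be the optimizer of $\mathsf B(Q_r,\hat Q)$, posed on $\Omega_\ell$. By Lemma \ref{lem:compare},
\[
\mathcal L(\alpha,\lambda^*)\le\mathsf S_r(Q,\hat Q_r),\qquad \mathcal L(\alpha^*,\lambda)\ge\mathsf S_r(Q_r,\hat Q).
\]
Together with \eqref{eq:saddle}, this gives
\begin{equation}\label{eq:saddle2}
\mathsf S_r(Q_r,\hat Q)+\frac\delta{2L}\|\lambda-\lambda^*\|^2\le V\le\mathsf S_r(Q,\hat Q_r)-\frac12\|\alpha-\alpha^*\|^2 .
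\end{equation}
Thus $(Q_r,\hat Q_r)$ is a saddle point, and $V=V_r$.

If $(Q,\hat Q)$ is any saddle point, then $\mathsf S_r(Q,\hat Q_r)\le V\le\mathsf S_r(Q_r,\hat Q)$. So \eqref{eq:saddle2} forces $\alpha=\alpha^*$ and $\lambda=\lambda^*$. Their feasibility gives $Q_r\preceq Q$ and $\hat Q_r\preceq\hat Q$. Taking $Q=Q_r$ shows that $\alpha^*$ is the optimizer of $\mathsf A_r(Q_r,\hat Q_r)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

Let $\rho=\sup_{t<T}r(t)$ and $\mathcal M=\F^a_\rho\vee\sigma(W)$. Write $\alpha=\alpha^*$, $\lambda=\lambda^*$, $D=D(\alpha)$ and $\tilde\lambda=(1-\Pi_\rho)\lambda$.

The variables $\alpha_t$ and $X_T$ are $\mathcal M$-measurable. By \eqref{eq:span}, $K^*\alpha_t$ is $\F^\ell_\rho$-measurable, so that
\begin{equation}\label{eq:flow}
\Gamma\alpha_t=\Pi_\rho\Gamma\alpha_t+I(1-\Pi_\rho)\alpha_t .
\end{equation}
In particular $\lambda_t$ is $\sigma(IL^2(\mathcal M))$-measurable. By \eqref{eq:span} again, $I^*\lambda_t$ is $\mathcal M$-measurable. Therefore
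\[
D_t=\sqrt\delta\,K\tilde\lambda_t+D'_t,\qquad\text{with }D'_t\text{ measurable for }\mathcal M .
\]
The variable $K\tilde\lambda_t$ is centered, $\F^a_t$-measurable and independent of $\mathcal M$. Testing $D_t$ against it gives $\|\Pi_tD_t\|\ge\sqrt\delta\,\|\tilde\lambda_t\|$.

\emph{Proof of (2).} Here $r\equiv0$ and $\rho=0$. Lemma \ref{lem:commute} gives
\[
\Pi_tD'_t=\E[D'_t|\G_t]=\E[D_t|\G_t]=0 .
\]
So the projection of $D$ on the full-information controls is exactly $\sqrt\delta K\tilde\lambda$. Its squared norm is $\delta\|\tilde\lambda\|^2=\delta\Sigma$, and Lemma \ref{lem:convex} concludes.

\emph{Proof of (1).} Suppose that $V_r=V_\full$. Then $\alpha$ is also optimal with full information, so $\Pi_tD_t=0$ and $\tilde\lambda_t=0$ for a.e.\ $t$. Since $\nabla\psi$ is injective, $\Gamma\alpha_t$ is $\F^\ell_\rho$-measurable. By \eqref{eq:flow}, $\alpha_t$ is $\F^a_\rho$-measurable. Hence $X_T=Y+W_T-W_\rho$ for an $\F^a_\rho$-measurable variable $Y$.

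Let $p$ be the heat kernel. For a.e.\ $t\in(\rho,T)$, the relation $\Pi_tD_t=0$ reads
\[
(p_{T-t}*\nabla g)(Y+W_t-W_\rho)=-\alpha_t-\Gamma^\top\lambda_t .
\]
The right-hand side is $\F^a_\rho$-measurable, while $W_t-W_\rho$ is independent of $\F^a_\rho$ and has full support. So $p_{T-t}*\nabla g$ is constant. Letting $t\to T$ shows that $g$ is affine, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

We need to repair a control that violates the capacities slightly. This rests on a Kashin-type property of Gaussian matrices; see \cite{LV10} for a related use. Let
\[
\mathcal K_N=\{a\in(\R^d)^N:\ |(Ga)^e|\le c\text{ for all }e\}.
\]

\begin{lem}\label{lem:repair}
There is $C=C(\delta,d,c)$ such that, with probability tending to one, every $a\in(\R^d)^N$ satisfies
\[
\inf_{b\in\mathcal K_N}\|a-b\|_N\le C\,\big(1+\|a\|_N\big)\,\big\|(|Ga|-c)_+\big\|_M .
\]
\end{lem}

\begin{proof}
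Write $\|\nu\|_1=\frac1M\sum_e|\nu^e|$. We first show that, for some $C_0=C_0(\delta,d)$ and with probability tending to one,
\begin{equation}\label{eq:kashin}
\|\nu\|_M\le C_0\big(\|G^\top\nu\|_N+\|\nu\|_1\big)\qquad\text{for all }\nu .
\end{equation}
It suffices to treat $d=1$. Let $\mathcal S=\{\|\nu\|_M=1,\ \|\nu\|_1\le\theta\}$, and let $\zeta\in\R^M$ and $\eta\in\R^N$ be standard Gaussian. Gordon's inequality \cite[Corollary 1.2]{Gor88}, in our normalization, states that
\[
\E\min_{\mathcal S}\|G^\top\nu\|_N\ge\sqrt{M/N}\ \E\|\eta\|_N-\frac MN\,\E\max_{\mathcal S}\la\zeta,\nu\ra_M .
\]
For any $u>0$, the last expectation is at most $u\theta+(\E(|\zeta^1|-u)_+^2)^{1/2}$. Choose $u$ large and then $\theta$ small, so that this is at most $1/(2\sqrt\delta)$. By Gaussian concentration, the minimum then exceeds $\sqrt\delta/3$ with probability tending to one. This proves \eqref{eq:kashin}.

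Now let $\varrho=\|(|Ga|-c)_+\|_M$ and $s=c/(c+C_0\varrho)$. Let $b$ be the projection of $sa$ on $\mathcal K_N$, and let $m=\|sa-b\|_N$. Since $0$ satisfies the constraints strictly, there is a Lagrange multiplier $\nu$ with $sa-b=G^\top\nu$ and $\la\nu,Gb\ra_M=c\|\nu\|_1$. Using \eqref{eq:kashin} and $sC_0\varrho=(1-s)c$, we get
\[
\frac NM\,m^2=s\la\nu,Ga\ra_M-c\|\nu\|_1\le s\varrho\|\nu\|_M-(1-s)c\|\nu\|_1\le sC_0\varrho\,m .
\]
So $m\le C_0\varrho M/N$. Also $\|a-sa\|_N\le C_0\varrho\|a\|_N/c$, and the lemma follows.
\end{proof}

Let $\alpha$ minimize $\Phi$ over the elements of $\mathcal A_r$ such that $|\Gamma\alpha_t|\le c$ a.e., and set $V_\infty=\Phi(\alpha)$.

\emph{Lower bound.} The functions $\psi_n(y)=\frac n2(|y|-c)_+^2$ satisfy Assumption \ref{hyp}. The corresponding values $V^N_{r,n}$ are at most $V^N_r$, and they converge to limits $V_{r,n}\le V_\infty$. The minimizers on the limit network are bounded in $L^2$. By weak lower semicontinuity, any weak limit point satisfies the constraint and costs at most $\lim_nV_{r,n}$. Hence $V_{r,n}\uparrow V_\infty$.

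\emph{Upper bound.} Identity \eqref{eq:flow} holds with $\rho=r(t)$, by the same proof. It writes the bounded variable $\Gamma\alpha_t$ as the sum of a variable and an independent Gaussian. The Gaussian must vanish, so $\alpha_t$ is $\F^a_{r(t)}$-measurable. We can therefore approximate $\alpha$ by simple controls $\beta$ whose components are $r(t_k)$-terms.

Let $\gamma^N_t$ be the projection of $\beta^N_t$ on $\mathcal K_N$. It is feasible, and it is a function of $(G,\bZ,\bW_{\le r(t)})$. Since $0\in\mathcal K_N$, we always have $\|\gamma^N_t-\beta^N_t\|_N\le\|\beta^N_t\|_N$. Moreover $\|(|\Gamma\beta_t|-c)_+\|\le\|\Gamma\|\,\|\beta_t-\alpha_t\|$. Lemmas \ref{lem:SE} and \ref{lem:repair} thus give, for a constant $C'$ independent of $\beta$,
\[
\limsup_N\E\int_0^T\|\gamma^N_t-\beta^N_t\|_N^2\,dt\le\int_0^T\min\big\{\|\beta_t\|,\ C'(1+\|\beta_t\|)\|\beta_t-\alpha_t\|\big\}^2dt .
\]
As $\beta\to\alpha$, the integrand tends to $0$ in measure and is uniformly integrable. It follows that $\limsup_N\E|J^N(\gamma^N)-V_\infty|\to0$.

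Since $V^N_{r,n}\le V^N_r\le J^N(\gamma^N)$, we obtain $V^N_r\to V_\infty$ in $L^1$. The same inequalities hold for the restricted class of controls, because it contains $\gamma^N$.

\emph{The formula.} With $\psi^*(y)=c|y|$, we have $\mathcal L(\alpha,\lambda)\le V_\infty$ for every $\lambda$. Take for $\lambda$ the optimizer of $\mathsf B(Q^\alpha,\hat Q)$. Lemma \ref{lem:compare} gives $\mathsf S_r(Q^\alpha,\hat Q)\le V_\infty$ for every $\hat Q$. Conversely, $\psi^*\le\psi_n^*$, so Theorem \ref{thm:main} gives $\sup_{\hat Q}\mathsf S_r(Q,\hat Q)\ge V_{r,n}$ for all $Q$ and $n$. \qed

\subsection{Proof of Theorem \ref{thm:bits}}

\emph{Proof of (1).} Let $\alpha$ be the optimal distributed control, and let $D=D^N(\alpha)$. Recall that $\Lambda=1+LT+L_f$. Apply Lemma \ref{lem:convex} to the controls that use $S$, and then to the full-information controls:
\begin{align}
V^N_\dist-V^N_S&\le\frac1{2N}\int_0^T\sum_i\E\big|\E[D^i_t|W^i_{\le t},S]\big|^2dt,\label{eq:b1}\\
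2\Lambda\Delta&\ge\frac1N\int_0^T\sum_i\E\big|\E[D^i_t|\bW_{\le t}]\big|^2dt.\label{eq:b2}
\end{align}
By Lemma \ref{lem:feedback}, Gronwall's lemma and \eqref{eq:grad}, adding to $\bW$ a path $k$ with $k_0=0$ changes $D_t$ by at most $\kappa\|\dot k\|_{L^2}$ in Euclidean norm, where $\kappa=L(2+L_f)\sqrt T\,e^{LT}$.

Fix $t$ and $\mathcal I\subset\{1,\dots,N\}$, and let $\mathcal B_{\mathcal I}=\sigma(W^j_{\le t}:j\in\mathcal I)$. We use an argument familiar from adaptive data analysis \cite{RZ16}. Set $F=D_t-\E[D_t|\mathcal B_{\mathcal I}]$. Gaussian concentration gives $\E[e^{y\cdot F}|\mathcal B_{\mathcal I}]\le e^{\kappa^2|y|^2/2}$ for all $y$. By Jensen's inequality,
\[
y\cdot\E[F|\mathcal B_{\mathcal I},S=s]\le\frac{\kappa^2|y|^2}2-\log\mathbb P(S=s|\mathcal B_{\mathcal I}).
\]
Optimizing in $y$ and averaging, we get $\E|\E[F|\mathcal B_{\mathcal I},S]|^2\le2\kappa^2\Ent(S)$. Hence, by Jensen's inequality and orthogonality,
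\begin{equation}\label{eq:b3}
\sum_{i\in\mathcal I}\E\big|\E[D^i_t|W^i_{\le t},S]\big|^2\le\sum_{i\in\mathcal I}\E\big|\E[D^i_t|\mathcal B_{\mathcal I}]\big|^2+2\kappa^2\Ent(S).
\end{equation}

Let $\E[D^i_t|\bW_{\le t}]=\sum_AD^i_A$ be the Hoeffding decomposition with respect to the independent paths $W^j_{\le t}$. Its terms are orthogonal, and $\E[D^i_t|\mathcal B_{\mathcal I}]=\sum_{A\subset\mathcal I}D^i_A$. The optimality of $\alpha$ gives $\E[D^i_t|W^i_{\le t}]=0$, that is, $D^i_\emptyset=D^i_{\{i\}}=0$.

Now draw $\mathcal I$ at random, keeping each agent independently with probability $\varepsilon$. A nonzero $D^i_A$ contributes to \eqref{eq:b3} with probability $\varepsilon^{|A\cup\{i\}|}\le\varepsilon^2$. Averaging \eqref{eq:b3} and dividing by $\varepsilon$, we find
\[
\sum_i\E\big|\E[D^i_t|W^i_{\le t},S]\big|^2\le\varepsilon\sum_i\E\big|\E[D^i_t|\bW_{\le t}]\big|^2+\frac{2\kappa^2\Ent(S)}\varepsilon .
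\]
With \eqref{eq:b1} and \eqref{eq:b2}, this gives
\[
V^N_\dist-V^N_S\le\varepsilon\Lambda\Delta+\frac{\kappa^2T\Ent(S)}{\varepsilon N}.
\]
Take $\varepsilon=\theta/\Lambda$. The last claim of (1) is the case $\theta=1/4$.

\emph{Proof of (2).} Now let $\alpha$ be the optimal full-information control. Then $\alpha_t=R(-Y_t)$, where $Y_t=\E[\nabla g(X_T)|\bW_{\le t}]$ and the map $R=(\mathrm{id}+N\nabla f^N)^{-1}$ is $1$-Lipschitz.

By Jensen's inequality, $J^N(\alpha)$ is at least the cost of the deterministic control $\E\alpha$ in the absence of noise. The noise raises the latter cost by at most $LdT/2$. So Lemma \ref{lem:convex} gives $\|\alpha-\E\alpha\|^2\le LdT$, and hence $\E\|Y_T-Y_0\|_N^2\le C$.

Let $t_k=kT/n$, and let $S_k$ be a nearest point of $\mathbb Z^{Nd}$ to $\sqrt n\,(Y_{t_k}-Y_0)$. Set $\beta_t=R(-Y_0-S_k/\sqrt n)$ on $[t_k,t_{k+1})$. Since the increments of $Y$ are orthogonal,
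\[
\|\beta-\alpha\|^2\le\frac{2T}n\,\E\|Y_T-Y_0\|_N^2+\frac{dT}{2n}.
\]
By Lemma \ref{lem:convex}, $J^N(\beta)\le V^N_\full+C/n$.

Finally, add to $S_k$ an independent uniform variable on the centered unit cube. The differential entropy of the sum is $\Ent(S_k)$. The Gaussian maximum-entropy bound then gives
\[
\Ent(S_k)\le\frac{Nd}2\log\Big(2\pi e\Big(\frac{\E|S_k|^2}{Nd}+\frac1{12}\Big)\Big)\le CN\log(n+1).
\]
Summing over $k$ completes the proof. \qed

\end{document}
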